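# Push, Pop, No Reduce: Discrete Parallel Stacks Cannot Evaluate Arithmetic at Constant Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A stack can be trained in parallel when its actions and pushed values come from lower layers, as in DeltaStack. Such stacks match brackets, and the recurrent layers around them track finite state, so one might expect a few layers to evaluate bracketed input. We prove that no constant-depth network of parallel scans and discrete stacks evaluates bracketed arithmetic modulo 5, a task that one sequential stack solves with finite control. The bound is unconditional. It allows unbounded stacks, arbitrary feed-forward maps, $n^{o(1)}$ heads, width and precision, and $2^{n^{o(1)}}$ padding tokens. With polylogarithmic resources, the depth must be $\Omega((\log n/\log\log n)^{1/4})$. In contrast, with polynomial padding, one soft-pointer stack and one finite scan recognize every language in $\mathsf{NC}^1$.

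## 1. Introduction

Linear recurrent networks based on the delta rule train in parallel and recognize regular languages (Grazzi et al., 2025). The next goal is hierarchical structure. Stack-RNNs (Joulin & Mikolov, 2015) reach it with a controller that reads the stack before deciding what to write, which makes them sequential. DeltaStack (Nguyen et al., 2026) cuts this loop: each stack is driven by the layers below it and read by those above.

**The Evaluation Gap.** Nguyen et al. prove that DeltaStack recognizes bounded-depth Dyck languages and leave the full class of deterministic context-free languages (DCFLs) to future work. Their model exceeds 94% accuracy on three context-free tasks that only retrieve stored symbols. On modular arithmetic with brackets it reaches 35.2%, against 79.4% for a Stack-RNN. They point to optimization as the likely cause, taking it that the architecture can express a solution.

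**Can Depth Replace Feedback?** Evaluation uses a *reduce* step, which pops a value, computes with it and pushes the result. A parallel stack cannot do this directly. A deep network, however, can copy its input, reverse parts of it and run stacks that ignore the brackets altogether. A lower bound has to rule out all such strategies.

**Our Approach.** A stack reverses the order of whatever it carries from one part of the input to another. We build expressions in which every level of nesting calls for one more reversal. We then eliminate the layers one at a time, by finding subexpressions with different values that the next layer cannot tell apart.

We obtain three results.

- **Lower Bound:** With a fixed number $L$ of layers and a fixed number of discrete stacks, bracketed arithmetic of length $n$ needs recurrent layers of size $n^{\Omega(1/L^2)}$.
- **No Cascade Decomposition:** No finite cascade of finite automata and stacks recognizes this language. Thus the discrete architecture misses even some visibly pushdown languages, the DCFLs whose input dictates every push and pop.
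- **Soft Versus Discrete:** With padding, DeltaStack's soft pointer solves the task in two layers. The relaxation can therefore do something that the data structure cannot.

## 2. Related work

**Limits of Sequence Models.** Most limits on parallel architectures come from circuit upper bounds (Merrill et al., 2026). That route cannot give our result: the task lies in $\mathsf{NC}^1$ (Dymond, 1988), and DeltaNet already solves $\mathsf{NC}^1$-complete problems. Chen, Peng and Wu (2024) prove unconditional bounds for multi-layer Transformers, which have no stacks, on function composition. Rosenberg (1967) showed that some DCFLs are beyond all real-time multitape machines. Our language is recognized in real time with one stack, so that obstruction does not apply.

**Cascades.** Every finite automaton is simulated by a feedback-free cascade of simple components (Krohn & Rhodes, 1965), a fact now used to analyze state tracking (Petty et al., 2026). We show that adding the stack as a component does not extend this to visibly pushdown automata (Alur & Madhusudan, 2004). The closest results in spirit separate tree-walking automata from regular tree languages (Bojańczyk & Colcombet, 2008; ten Cate & Segoufin, 2010). Those machines are finite-state and move along the input tree, whereas our stacks build their own data-dependent nestings.

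**Proof Techniques.** We adapt the mirrored-block argument of Yao and Rivest (1978), a form of which also underlies lower bounds for read/write streams (Grohe et al., 2009). The non-crossing structure of stack accesses was exploited by Paul et al. (1983). Bounding communication by alternations follows Alon and Maass (1988), and eliminating layers by restrictions is standard in circuit complexity. The soft construction drags a vector by repeated projections, as in the quantum Zeno effect (Aharonov & Vardi, 1980).

## 3. Background

### 3.1. Modular Arithmetic with Brackets

Fix an odd prime $q$. The benchmark of Deletang et al. (2023) has $q=5$. An *expression* is a digit of $\mathbb Z_q$, or $(E+E')$, or $(E\times E')$. Let $\mathrm{Arith}_q$ be the set of expressions of value $0$. It is visibly pushdown: an automaton pushes its pending operand and operator at each opening bracket and resumes with them at the matching one.

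### 3.2. DeltaStack

A DeltaStack head computes action probabilities $\alpha_t$ and a value $\mathbf v_t$ from its input at time $t$. Its pointer moves by $p_t=p_{t-1}+\alpha_t^{\rm push}-\alpha_t^{\rm pop}$ and defines a probability vector over slots, $\mathbf p_t[i]\propto e^{-\gamma|i-p_t|}$. Starting from $p_0=0$ and $\mathbf J_0=0$,

$$\mathbf J_t=\mathbf J_{t-1}(\mathbf I-\alpha_t^{\rm pop}\mathbf p_{t-1}\mathbf p_{t-1}^\top)(\mathbf I-\alpha_t^{\rm push}\mathbf p_t\mathbf p_t^\top)+\alpha_t^{\rm push}\mathbf v_t\mathbf p_t^\top .\tag{1}$$

The read $\mathbf J_{t-1}\mathbf p_{t-1}$ feeds a DeltaNet recurrence. We call the model *discrete* if its actions are one-hot and $\gamma=\infty$. This is the regime of the Dyck construction of Nguyen et al.

## 4. Methodology

### 4.1. Scan–Stack Networks

The input is padded with blanks to length $T$, possibly with none. A layer maps activations $z_1,\dots,z_T$, from an arbitrary set, to outputs $g_t(z_t,r_t)$. Here $r_t$ is a *report* on the layer's memory before step $t$. All maps may depend arbitrarily on the position and the input length. There are two kinds of layer.

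**1. Stack layer.** There are at most $H\ge1$ unbounded stacks. For each, the pair $(t,z_t)$ determines an action (push, pop or no-op) and the value to push. The report lists the top entries. An empty stack behaves as an infinite supply of a bottom symbol.

**2. Scan layer.** The state lies in a metric space and evolves from a fixed $s_0$ by non-expansive maps $s_t=f_{t,z_t}(s_{t-1})$. The report is any point within distance 1 of $s_{t-1}$, which models rounding.

A *content* of a time interval is a string of activations on it. For two contents of one interval, let $\Delta(\sigma,\sigma')$ be the supremum, over all states reachable at the start of the interval, of the distance between the two resulting states. This is a pseudometric, and non-expansiveness gives

$$\Delta(\sigma\tau,\sigma'\tau')\le\Delta(\sigma,\sigma')+\Delta(\tau,\tau').\tag{2}$$

We say that $\Delta$ has *$w$-bit summaries* if the contents of every interval can be partitioned into at most $2^w$ classes of diameter at most $T^{-2}$. Short summaries of chunks are what make a parallel scan possible.

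A *network* is a sequence of $L$ layers in any order. It recognizes a language if its last output gives the right answer for every admissible choice of reports.

### 4.2. Architectures Covered

**Finite state.** Any recurrence with $N$ states is a scan layer with $w=\lceil N\log_2N\rceil$. Place distinct states at distance 2, so that reports are exact. This covers every fixed finite-precision recurrent layer, linear or not, with any rounding rule.

**Linear recurrences.** Let $\mathbf S_t=\mathbf S_{t-1}\mathbf A_t+\mathbf B_t$ with $d\times d$ matrices, $\|\mathbf A_t\|_2\le1$ and $\|\mathbf B_t\|_F\le2^\kappa$. *Precision $\kappa$* means that errors of size $2^{-\kappa}$ in the reported state must be tolerated, so the metric is $2^\kappa\|\cdot\|_F$. An interval acts as $\mathbf S\mapsto\mathbf{SA}+\mathbf B$, and both $\mathbf S$ and $\mathbf B$ have norm at most $T2^\kappa$. Rounding the entries of $\mathbf A$ and $\mathbf B$ to multiples of $2^{-2\kappa}/(2dT^3)$ gives summaries with

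$$w=O\big(d^2(\kappa+\log dT)\big).$$

This covers short convolutions, and DeltaNet and Gated DeltaNet with unit keys and step sizes in $[0,2]$. Heads combine block-diagonally.

**Discrete DeltaStack.** The pointer is an integer counter, which is an exact scan with $O(\log T)$-bit summaries per head. When it points to an interior slot, that slot holds the value pushed when it was last entered from below. So the interior slots form a stack. The two end slots, which absorb underflow and overflow, are overwrite registers. A block of any stack size is therefore five layers: convolution, counter, registers, stack and delta rule.

### 4.3. Theory

#### 4.3.1. DISCRETE STACKS

**Theorem 4.1.** *Suppose that for every input length up to $n$, some network recognizes $\mathrm{Arith}_q$ with $L$ layers, at most $H$ stacks per layer, $w$-bit summaries and padded length at most $T$. Then*

$$w+\log T\ \ge\ \frac{n^{1/D}}{(2HL)^{O(L^2)}},\qquad D=\frac{(L+1)(L+2)}2 .$$

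*The implied constant is absolute, and correctness is needed only on well-formed expressions.*

Appendix A contains the proof. Substituting the parameters of Section 4.2 gives the following.

**Corollary 4.2.**

1. *No fixed-depth discrete DeltaStack with $n^{o(1)}$ heads, width and precision recognizes $\mathrm{Arith}_q$, whatever its stack size, even with $T=2^{n^{o(1)}}$.*
2. *If $H$, $w$ and $\log T$ are polylogarithmic in $n$, then $L=\Omega((\log n/\log\log n)^{1/4})$.*
3. *No finite cascade of finite automata and stack layers recognizes $\mathrm{Arith}_q$.*

*Remark* 4.3. The theorem isolates which resource is missing.

- **Storage is unlimited.** The stacks may hold the whole input and arbitrary real vectors.
- **The actions are known.** The brackets say when to push and pop. The only thing withheld from the sequential evaluator is that a pushed value may depend on what was read from the same stack.

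#### 4.3.2. SOFT POINTERS

A *soft stack layer* follows Eq. 1, with $\alpha_t$ (any point of the simplex) and $\mathbf v_t$ determined by $(t,z_t)$. It reports its read up to an additive error $\varepsilon$.

**Theorem 4.4.** *Every language in $\mathsf{NC}^1$, including $\mathrm{Arith}_q$, is recognized at length $n$ by one scalar soft stack with $n+2$ slots followed by a scan over the group $S_5$. It suffices to take $\gamma=O(\log n)$, $\varepsilon=n^{-O(1)}$ and $T=n^{O(1)}$.*

Appendix B contains the proof. The construction uses position-dependent control and padding, both of which Theorem 4.1 also allows. Discreteness therefore cannot be dropped from that theorem.

## 5. Discussion and Limitations

**Asymptotics vs. Benchmarks.** Theorem 4.1 is a worst-case statement with large constants. It excludes a discrete solution that works at all lengths, but it does not predict accuracy at the lengths used in experiments. We do not claim that its exponents are optimal.

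**Soft Pointers Without Padding.** Neither theorem decides this case. The construction for Theorem 4.4 uses the memory as a rereadable tape and needs polynomial time to do so.

**Other Mechanisms.** The lower bound does not cover full softmax attention, chain of thought, or expansive recurrences whose precision grows with $n$.

## 6. Conclusion

Bracket matching and state tracking do not combine, at any fixed depth, into the evaluation of bracketed expressions. An architecture of subpolynomial size that aims at all DCFLs needs growing depth, feedback into its stack, or a memory that does more than a stack.

# A. Proof for Theorem 4.1

We use the parameters

$$C=HL,\quad R=(2C+1)^L,\quad \rho=24R,\quad B=48R^2,\quad Q=(\rho C)^L,\quad W=\lceil w\rceil+2H\lceil\log_2(T+1)\rceil .$$

## A.1. Preliminaries: Four Counting Facts

A *track* is a family of pairwise disjoint intervals. The *hull* of a set of times is the smallest interval containing it. Two edges $uv$ and $u'v'$ on an ordered set *cross* if $u<u'<v<v'$.

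**Lemma A.1.**

(a) *A sequence over $m$ ordered symbols with no subsequence $y,x,y$ where $x<y$ has at most $2m$ runs of equal symbols.*

(b) *$M$ intervals arranged in $r$ tracks form at most $rM$ intersecting pairs.*

(c) *A simple graph on $M$ ordered vertices without crossing edges has at most $2M$ edges.*

(d) *If $X,Y\subseteq\mathbb Z_q^m$ and $|X||Y|>(q-1)^2q^m$, the inner product takes every value on $X\times Y$.*

*Proof.* All four are standard.

(a) This is the Davenport–Schinzel bound of order 2. There is no subsequence $y,x,y,x$ with $x\ne y$. So each change of symbol enters a symbol for the first time or leaves one for the last time.

(b) Charge each pair to an interval whose left endpoint lies in the other. That endpoint lies in at most one interval per track.

(c) The graph is outerplanar.

(d) This is Lindsey's lemma. Let $\omega=e^{2\pi i/q}$. For $j\neq0$, the matrix $(\omega^{j\langle x,y\rangle})$ is $q^{m/2}$ times a unitary matrix, so its sum over $X\times Y$ has modulus at most $\sqrt{q^m|X||Y|}$. By Fourier inversion, each value is taken at least $\frac1q\big(|X||Y|-(q-1)\sqrt{q^m|X||Y|}\big)>0$ times. ∎

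## A.2. Hard Expressions and Layouts

Given $K$ *pairs* of expressions $(a_i,b_i)$, put $F_{K+1}=0$ and $F_i=((a_i+F_{i+1})\times b_i)$. The expression $F_1$ lists its children in the order $a_1,\dots,a_K,b_K,\dots,b_1$ and has value

$$\sum_{i=1}^K a_i\,b_1\cdots b_i.\tag{3}$$

A *$(K,h)$-tree* nests this construction to height $h$, with variable digits at the leaves. Its length satisfies $n_0=1$ and $n_h=2Kn_{h-1}+6K+1$, so $n_h+7\le8(2K)^h$.

Every subtree can take every value, and a pair with values $(0,1)$ drops out of Eq. 3. To *delete* a pair is to fix its leaves so that it has these values.

Fix an input length and its network, and write $T$ for its padded length. A *family* on a tree gives, for each assignment $x$ to the leaves, an input expression whose value equals that of the tree at $x$. It also gives an admissible run of the layers handled so far, with outputs $z_1(x),\dots,z_T(x)$.

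**Definition A.2.** A *layout of depth $\ell$* for a family is a set of disjoint time intervals, called *cells*, each owned by a leaf, with the following properties.

- **(L1)** Outside the cells, $z_t(x)$ is constant. Inside a cell, it depends only on the value of the owner.
- **(L2)** Each cell is a *source* or has exactly one incoming *arc*, from an earlier cell with the same owner. The *path* from a source to any cell has at most $\ell$ arcs.
- **(L3)** Sources with different owners appear in the left-to-right order of those owners.
- **(L4)** The arcs have at most $C$ colors, and arcs of one color do not cross.

Fixing a leaf removes its cells and preserves these properties. A *window* is the hull of a nonempty set of cells. Throughout, $\ell<L$ for the layout entering a layer.

## A.3. Separating Subexpressions

**Lemma A.3.** *Given $N$ disjoint intervals of leaves, called blocks, there are at most $RN$ windows in at most $R$ tracks, each labelled by a block, such that every cell owned in a block lies in a window with that label.*

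*Proof.* Start with the hull of the sources of each block. By (L3), these windows form one track.

In one round, do the following for each current track and each color. Consider the arcs of that color whose tail lies in a window of the track and is owned in that window's block, and whose head lies after that window. Mark each such head by the window.

In time order, the marks contain no pattern $S',S,S'$ with $S$ before $S'$. Otherwise all three heads come after $S'$, and the arcs into the second and third heads cross. By Lemma A.1(a), a track with $m$ windows yields at most $2m$ runs of marks. Add the hulls of these runs as a new track, with the inherited labels.

If the tail of an arc is covered by a window with the right label, then its head lies in that window or is covered in the next round. So $\ell$ rounds suffice. Each round multiplies the number of tracks by at most $C+1$ and the number of windows by at most $2C+1$. ∎

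**Lemma A.4.** *If $2B$ divides $K$, one can delete pairs to leave a $(K/2B,h)$-tree and give each node a track of windows such that:*

1. *the windows of a leaf are its cells, and an internal node has at most $\rho$ windows;*
2. *each window of a child lies in a window of its parent;*
3. *windows of distinct siblings are disjoint.*

*In particular, the content of a node's window depends only on the leaves below that node.*

*Proof.* Split the pairs of each internal node into $B$ equal groups of consecutive pairs. We work downwards. When a node is reached, it has kept one group and has at most $\rho$ disjoint windows covering all cells owned below that group. At the root, keep any group and take the hull of all cells.

Let $y$ be such a node, with $N=2K/B$ children. If they are leaves, keep any half of the pairs. Otherwise, each group of each child spans two blocks of leaves, one below its $a$-children and one below its $b$-children. Apply Lemma A.3 to these $2BN$ blocks. Replace each resulting window by its nonempty intersections with the windows of $y$, which adds at most $\rho$ windows per track. The total is

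$$M\le2RBN+R\rho\le3RBN.$$

Each child now picks a group independently and uniformly, and keeps the windows labelled by its two blocks. Call the child *bad* if it keeps more than $\rho$ windows, or if one of them meets a window kept by another child. By Markov's inequality and Lemma A.1(b), the expected number of bad children is at most

$$\frac{M}{B\rho}+\frac{2RM}{B^2}\le\frac N8+\frac N8=\frac K{2B}.$$

Fix a choice that meets this bound. Of the $K/B$ pairs of $y$, keep $K/2B$ with no bad child. For each remaining child, merge its intersecting windows and continue downwards.

The last claim follows by applying properties 2 and 3 at the lowest common ancestor of the node and any leaf not below it. ∎

## A.4. Hiding a Value

The next lemma is the core of the proof. It shows that $\ell$ passes through stacks are too few to let a summary determine the value of a subtree of height $\ell+1$.

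**Lemma A.5.** *Let $\Delta$ be a pseudometric on contents that satisfies Eq. 2 and has $W$-bit summaries. Suppose a family on a $(K,h)$-tree has a layout of depth $\ell$, where $h>\ell$, $2B$ divides $K$, and $K/2B\ge(Q^2+1)(3QW+3)$. Then some subfamily on a $(K/2B,h-\ell-1)$-tree has a layout of depth $\ell$ with no new colors, in which each leaf owns at most $\rho$ cells and any two contents of a cell $S$ within the subfamily are at distance at most $|S|/T$.*

*Proof.* Apply Lemma A.4. For a cell owned below a node $y$, its *$y$-remoteness* is the number of arcs on its path that join different windows of $y$. The remoteness of a window of $y$ is the least $y$-remoteness of such a cell in it, or $\infty$ if there is none. We prove the following by induction on $j\le\ell+1$.

> Each node $y$ of height $j$ has assignments $g_y^c$ to its leaves, one for each $c\in\mathbb Z_q$, under which $y$ has value $c$. For every window $S$ of $y$ with remoteness at least $\ell+1-j$, the $q$ resulting contents are within $(2^j-1)|S|/T^2$ of each other.

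For $j=0$ there is no such window, by (L2). Let $j\ge1$ and $k=\ell+1-j$. Call the windows of $y$ with remoteness at least $k$ *targets*. Call a window of a child *exposed* if it lies in a target and has remoteness at most $k$. The induction hypothesis applies to all other child windows inside targets.

**Routes.** In each exposed window, choose a cell whose remoteness for the child is at most $k$. Its $y$-remoteness is at least $k$, and an arc between different windows of $y$ also joins different windows of the child. So both numbers equal $k$, and the path changes window of the child exactly when it changes window of $y$.

The *route* of the exposed window lists the $k+1$ windows of $y$ on this path and the colors of the $k$ arcs between them. Since $k<L$, there are at most $Q$ routes.

Take two exposed windows that have the same route and belong to different children, and follow their paths together. By (L3), the paths start in the order of the children. This order is unchanged while each path stays in one window of its child, since those windows are disjoint. Each of the $k$ changes of window uses two arcs of one color, both of whose tails precede both heads. By (L4), it reverses the order.

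Hence the exposed windows of a route appear in the order of their children if $k$ is even, and in the reverse order if $k$ is odd. The direction is the same for all routes.

**An unmatched group.** Let $m=3QW+3$, and take $Q^2+1$ disjoint groups of $m$ consecutive pairs of $y$. For a route $\pi$ and a group $G$, let $I^a_{\pi,G}$ be the hull of the exposed windows with route $\pi$ that belong to $a$-children in $G$. Define $I^b_{\pi,G}$ likewise. Hulls may be empty.

The $a$-children and $b$-children list the groups in opposite orders. So as $G$ advances, the disjoint intervals $I^a_{\pi,G}$ move one way in time, and the disjoint intervals $I^b_{\pi',G}$ move the other way. For fixed $(\pi,\pi')$, they therefore meet for at most one $G$. Choose a group $G$ for which no $a$-hull meets a $b$-hull. Delete the other pairs, using the assignments $g^0$ and $g^1$ of their children.

Cut the targets just before each of the at most $2Q$ hulls of $G$. This gives at most $2Q+\rho\le3Q$ *pieces* and splits no child window. No piece contains exposed windows of both an $a$-child and a $b$-child in $G$. Indeed, their hulls are disjoint, so the cut before the later hull separates them.

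**A large rectangle.** Give the children in $G$ values $\mathbf a\in\mathbb Z_q^m$ and $\mathbf b\in(\mathbb Z_q\setminus\{0\})^m$, using their assignments $g^c$. The *reduced content* of a piece $P$ is obtained by resetting each non-exposed window of these children to its content under $g^0$. By induction and Eq. 2, it is within $(2^{j-1}-1)|P|/T^2$ of the true content. It depends on $\mathbf a$ alone or on $\mathbf b$ alone.

Classify $\mathbf a$ by the summary classes of the reduced contents that depend on it, and do the same for $\mathbf b$. The largest classes $X$ and $Y$ satisfy

$$|X||Y|\ge q^m(q-1)^m2^{-3QW}\ge q^m(q-1)^3>q^m(q-1)^2 .$$

By Eq. 3, the value of $y$ is the inner product of $\mathbf a$ with the vector of prefix products of $\mathbf b$. That vector determines $\mathbf b$. Lemma A.1(d) thus gives a point of $X\times Y$ for each value $c$, and this point defines $g^c_y$.

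For two such points, the true contents of a piece $P$ are at distance at most

$$\frac{2(2^{j-1}-1)|P|+1}{T^2}\le\frac{(2^j-1)|P|}{T^2}.$$

Summing over the pieces of a target completes the induction.

**Contraction.** At height $\ell+1$ the claim applies to every window, and $2^{\ell+1}\le T$ gives the bound $|S|/T$. Make each node $y$ of this height a leaf, realizing value $c$ by $g_y^c$. Its new cells are those of its windows that contain an old cell owned below it.

A new cell is a source if it contains an old source. Otherwise, choose in it an old cell with the shortest path and inherit that cell's incoming arc. The tail has a shorter path, so it lies in an earlier new cell with the same owner. By induction, no new path is longer than the shortest old path into its cell, which gives (L2). Lemma A.4 gives (L1). Properties (L3) and (L4) persist because distinct new cells are ordered like the old cells inside them. ∎

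## A.5. Passing Through a Layer

**Lemma A.6.** *Apply Lemma A.5 with the pseudometric of a scan layer. There are admissible reports for which the resulting layout is also a layout for that layer's outputs.*

*Proof.* Fix a reference assignment. Outside the cells, report the state of the reference run. Inside a cell, start from the reference state at the beginning of the cell and run the recurrence on the actual content. These reports satisfy (L1). By Eq. 2 and non-expansiveness, each is within $\sum_S|S|/T\le1$ of the true state. ∎

For a stack layer, cancel each push against its matching pop within an interval. The actions of a stack then reduce to $i$ pops followed by $i'$ pushes, and we call $(i,i')$ its *profile*. Put $\Delta=0$ between contents with equal profiles on all stacks, and $\Delta=2$ otherwise. The profile of a concatenation is determined by those of its parts, so Eq. 2 holds. There are at most $(T+1)^{2H}\le2^W$ classes.

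**Lemma A.7.** *Apply Lemma A.5 with this pseudometric. Suppose the result is on a $(K,h)$-tree with $2\le h\le D$, $K$ even and $K>16H^2\rho4^D$. Then, for some subfamily on a $(K/2,h-1)$-tree, the outputs of the stack layer have a layout of depth $\ell+1$ with at most $H$ new colors.*

*Proof.* Divide time into *segments*: the cells, and the single steps outside them. Since $|S|/T<2$, every segment has constant profiles. Hence, at each segment boundary, the height of each stack and the segment that pushed each entry do not depend on $x$. The value of an entry depends only on the content of the segment that pushed it. This last fact uses the absence of feedback.

On a given stack, say that a segment $v$ with profile $(i,i')$ *sees* an earlier segment $u$ if an entry pushed in $u$ is among the top $i+1$ when $v$ begins. The reports during $v$ depend only on its content and these $i+1$ entries.

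This relation has no crossings. Suppose that $u<u'<v<v'$ and $v$ sees $u$. Every remaining entry of $u'$ lies above those of $u$, so $v$ pops it, and $v'$ cannot see $u'$.

**Conflicts.** Let $x^0$ give value 0 to all $a$-leaves and value 1 to all $b$-leaves. Two distinct leaves *conflict* if either of the following holds.

1. A cell of one sees a cell of the other on some stack.
2. Under $x^0$, at some time outside their cells, two stacks report entries pushed in a cell of one and a cell of the other.

Let $M$ be the number of cells. By Lemma A.1(c), there are at most $2HM$ conflicts of the first kind.

For the second kind, fix a stack and run it under $x^0$. Label each time by the cell that pushed the reported entry, if there is such a cell and it has already ended. There is no pattern $u',u,u'$ with $u<u'$, since the entry reported last would lie above the entries of $u$ at the middle time. So there are at most $2M$ runs of labels, and their hulls form a track. By Lemma A.1(b), the $H$ tracks give at most $2H^2M$ conflicts.

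If $N$ nodes have height 1, then $M\le2\rho KN$. There are thus at most $8H^2\rho KN$ conflicts in all.

**Pruning.** Select one $a$-leaf under each node of height 1, independently and uniformly. Call the node *dead* if its selected leaf conflicts with another selected leaf. A given pair of leaves is selected with probability at most $K^{-2}$, so for some selection at most a fraction $16H^2\rho/K$ of these nodes are dead. Fix the unselected leaves as in $x^0$. Each node of height 1 now has the value of its selected leaf, and we identify the two.

Call a higher node dead if more than half of its pairs contain a dead child. More than a quarter of its children are then dead, so the dead fraction grows by a factor of at most 4 per level. By the bound on $K$, the root is alive. Going downwards, keep $K/2$ pairs with no dead child at each node, and delete the others by fixing their selected leaves. No surviving leaf conflicts with any selected leaf.

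**The new layout.** There are three kinds of times.

- A surviving cell sees only segments that are constant or have its own owner. So (L1) holds there.
- A cell of a selected leaf that was later fixed sees no surviving cell. Its outputs are constant.
- Any other time $t$ lies in a segment with the same content as under $x^0$. Each entry reported at $t$ is either constant or a fixed one of the entries left by a fixed surviving cell, the same as under $x^0$. These surviving cells have a common owner, since they have no conflict of the second kind.

In the third case, if some surviving cell is reported, make $t$ a new cell with that owner. Give it an arc from one reported cell, colored by the stack that reports it. Arcs $u\to t$ and $u'\to t'$ of one new color cannot satisfy $u<u'<t<t'$, because the entry reported at $t'$ would lie above the entries of $u$ at time $t$. Each new path extends an old one by a single arc, and the sources are unchanged. ∎

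## A.6. Completing the Proof

Let

$$K_*=\max\{(Q^2+1)(3QW+3),\ 17H^2\rho4^D\},\qquad K_0=(4B)^LK_* ,$$

where $W$ is computed from the theorem's upper bound on the padded length. Then $K_0\le(2HL)^{O(L^2)}(w+\log T)$.

Suppose that $n\ge8(2K_0)^D$, and take the network for the length of the $(K_0,D)$-tree. The assignments to this tree form a family. The positions of its leaves form a layout of depth 0.

Before layer $i$ we have a layout of depth $i-1$. Apply Lemma A.5, and then Lemma A.6 or A.7. This lowers the height by at most $i+1$ and divides $K$ by $2B$ or $4B$. After layer $i$, $K$ is still a multiple of $(4B)^{L-i}K_*$, so all the conditions on $K$ hold. At most $HL$ colors are ever used. The total loss of height is at most

$$\sum_{i=1}^L(i+1)=D-1 .$$

We end with a tree of height at least 1 with $K\ge2$, and an admissible run of the whole network for each assignment. By (L1), the last output depends on at most one leaf. But some restriction of the tree computes the sum of two leaves, and whether that sum is zero depends on both. So the network errs.

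Hence $n<8(2K_0)^D$, which is the bound of Theorem 4.1. ∎

# B. Proof for Theorem 4.4

Barrington's theorem (1989) gives each language in $\mathsf{NC}^1$ a polynomial-length list of instructions at each input length. An instruction maps the symbol at a fixed input position to an element of $S_5$, and the product determines membership. Visibly pushdown languages are in $\mathsf{NC}^1$ (Dymond, 1988). The scan can compute the product, so the stack only has to reread input symbols in a prescribed order.

**Representation.** Encode the symbols as integers $x_i\in\{1,\dots,|\Sigma|\}$. Push $x_1,\dots,x_n$ and then $0$, leaving the pointer on an empty slot $n+1$. From then on $v_t=0$.

For adjacent slots $j-1$ and $j$, put

$$\mathbf u_\theta=\cos\theta\,\mathbf e_j+\sin\theta\,\mathbf e_{j-1},\qquad \mathbf u_\theta^\perp=\cos\theta\,\mathbf e_{j-1}-\sin\theta\,\mathbf e_j .$$

Let $\theta_k=k\pi/2N$ for $0\le k\le N$, where $N\le e^\gamma$ is chosen below. As the pointer moves from $j$ to $j-1$, the ratio of its weights on $j-1$ and $j$ rises continuously from $e^{-\gamma}$ to $e^\gamma$. The other slots have total weight $O(e^{-\gamma})$. So there are positions $j=p^{(0)}>\dots>p^{(N)}=j-1$ whose pointer vectors are within $O(e^{-\gamma})$ of $\mathbf u_{\theta_k}/(\cos\theta_k+\sin\theta_k)$. We first analyze these ideal vectors.

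**Dynamics.** A step with $\alpha^{\rm push}=\alpha^{\rm pop}=1/2$ leaves the pointer in place. Since $1/2\le\|\mathbf p\|^2\le1$, it multiplies the component of $\mathbf J$ along $\mathbf p$ by at most $9/16$ and leaves the rest unchanged. We treat $r$ such steps as the exact projection onto $\mathbf p^\perp$, and bound the error below.

To move between neighbouring positions $p^{(k)}$, take one fractional pop or push and then project. A pop acts along the old pointer vector, to which $\mathbf J$ is already orthogonal. A push acts along the new one, which is then projected out. So only the projections affect the result.

Suppose that slot $j$ is empty and slot $j-1$ holds $y$, so that together they hold $y\mathbf u_0^\perp$. Each projection sends $\mathbf u^\perp_{\theta_k}$ to $\cos\theta_1\,\mathbf u^\perp_{\theta_{k+1}}$. After $N$ moves, slot $j-1$ is empty and slot $j$ holds $-y\cos^N\theta_1$, where $\cos^N\theta_1\ge1-2/N$. A crossing to the right is symmetric. The empty slot therefore travels with the pointer, and the stored symbols keep their order.

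**Correctness.** Just after the first fractional pop of a crossing from $i+1$ to $i$, the read is $y\sin\theta_1/(\cos\theta_1+\sin\theta_1)$, where $y$ is the stored multiple of $x_i$.

The instructions need at most $G=n^{O(1)}$ crossings. Take $N=4G$, so that every stored symbol keeps at least half its magnitude. Each required read is then $\lambda x_i$, where $\lambda$ does not depend on the input and $|\lambda|\ge1/(4N)$. The padded length is $T=O(n+GNr)$.

All updates are non-expansive and $\|\mathbf J\|=O(n)$. The true reads therefore differ from the ideal ones by $O\big(nT(e^{-\gamma}+(9/16)^r)\big)$. Take $\gamma$ and $r$ to be large enough multiples of $\log n$ that this is below $1/(20N)$, and take $\varepsilon=1/(20N)$. Dividing the report by $\lambda$ and rounding recovers $x_i$. The layer outputs the instruction's group element at that time and the identity at all other times. ∎
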